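# The price of market power in mixed Nash–Wardrop routing games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm that routes its jobs as a Nash player may pay more than it would if each job were routed selfishly. This paper determines how large the loss can be. We consider networks with several origin-destination pairs, fixed and possibly time-dependent demands, and convex link costs common to all users. The firm shares the network with Wardrop players and at most $N$ rival Nash players. We prove that the worst-case ratio of its two costs is the best constant in an inequality involving a single link.

For polynomial costs of degree at most $d$ with nonnegative coefficients, the ratio is $5/4$ for $d=1$ and $3/2$ for $d=2$, for every $N$. Without rivals it is $7/4$ for $d=3$, lies between $2.009$ and $2.01$ for $d=4$, and grows as $(d/(18\sqrt3))^{d/2}e^{O(\sqrt d)}$. We also find all pairs $(d,N)$ for which it is finite. For quartic costs it is finite with five rivals and infinite with six, even among instances with unique equilibria.

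**Keywords:** Nash equilibrium, Wardrop equilibrium, routing, market power, variational inequality

## 1 Introduction

Transportation and telecommunication networks are often shared by users of very different sizes. A group user, such as a freight company, accounts for the delay that its jobs impose on one another. An individual user takes delays as given. The resulting mixed equilibrium was introduced by Harker [8], studied for multiclass routing in [5], and formulated in a time-dependent setting by Scrimali [14].

In the example of [14], adapted from [8], the player with market power pays more than the price-taker, and [14] singles out this paradox as deserving further study. Two different users may have different costs for many reasons, so we compare a firm with itself. Let $x$ be an equilibrium in which the firm is a Nash player and $y$ one in which it is a price-taker. All other users adjust their routes in both cases. If $J$ denotes the cost of the firm, we look for the least $\rho$ such that

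$$J(x)\le \rho\,J(y)$$

on every network. We call it the *price of market power*.

Examples in which coordination is harmful were given by Catoni and Pallottino [6] and by Cominetti, Correa and Stier-Moses [7]. They are network counterparts of the merger paradox [13]. Wan [16] proved that coalitions are beneficial on parallel links available to everyone. The quantitative literature concerns the *total* cost of all users: see [10, 3] for the price of collusion, [2, 15] for the effect of fleet size, and Roughgarden and Schoppmann [12] for the exact price of anarchy. These results do not bound the loss of one firm, whose cost may be a small part of the total. To our knowledge, no bound on this loss in general networks was known, even for affine costs.

We assume fixed demands and convex link costs common to all users. Each user may have several origin-destination pairs, and polynomial costs have nonnegative coefficients. The results are the following.

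1. For every cost class satisfying assumptions a) and b) below, and every number $N$ of rival Nash players, the price of market power is the best constant in a single-link inequality (Theorem 1).

2. It equals $5/4$ for affine costs and $3/2$ for quadratic costs, for every $N$. For $N=0$ it equals $7/4$ for cubic costs and lies in $[2.009,\,2.01]$ for quartic costs (Theorem 2).

3. For $N=0$ it is finite for every degree $d$, and its $d$-th root is asymptotic to $\sqrt{d/(18\sqrt3)}$ (Theorem 3).

4. For $N\ge1$ it is finite exactly when $d\le d_N$, where $d_1=10$, $d_2=6$, $d_3=5$, $d_4=d_5=4$ and $d_N=3$ for $N\ge6$ (Theorem 4). In contrast, the price of anarchy is finite for every degree [12].

The lower bounds in items 3 and 4 hold on instances where both equilibria are unique, so they do not depend on equilibrium selection.

The method of matching a linkwise inequality with a cyclic example comes from local smoothness [12] and primal-dual analysis [4]. The uniqueness argument in Lemma 2 follows Orda, Rom and Shimkin [11]. The Jacobian computation in Section 6 is of the kind used to study monotonicity and uniqueness in [1, 9].

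The paper is organized as follows. Section 2 presents the model and Section 3 the single-link formulation. Section 4 treats low degrees, Section 5 the growth with the degree, and Section 6 the effect of rivals. Section 7 gives the examples that complete Theorem 2, and Section 8 concludes.

## 2 Mixed network equilibrium and market power

We consider a finite network with link set $\mathcal L$ during the time interval $[0,T]$. The set of users is $\mathcal I=\{F,0,1,\dots,N\}$. User $F$ is the firm, user $0$ collects all individual users outside the firm, and users $1,\dots,N$ are the rivals, who may have zero demand.

User $i$ chooses its link flows from a convex set $K^i\subset L^\infty(0,T;\mathbb R_+^{\mathcal L})$. This covers several origin-destination pairs, prescribed path sets, time-dependent demands and the path capacities of [14]. Unlike in [14], the sets $K^i$ do not depend on the equilibrium, so the same jobs are shipped in the two situations being compared.

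The unit cost of link $a$ is a function $c_a\in\mathcal C$ of its total flow. We assume that

a) every $c\in\mathcal C$ maps $\mathbb R_+$ to $\mathbb R_+$ and is nondecreasing, convex and continuously differentiable;

b) $\mathcal C$ contains the nonnegative constants and some nonconstant function, and is closed under positive multiples.

The main example is the class $\mathcal P_d$ of polynomials of degree at most $d\ge1$ with nonnegative coefficients.

Consider one link with cost $c$ and flow vectors $x,y\in\mathbb R_+^{\mathcal I}$, with totals $X=\sum_i x^i$ and $Y=\sum_i y^i$. When the firm uses its market power, the *perceived costs* are

$$m^0(x)=c(X),\qquad m^i(x)=c(X)+x^ic'(X)\quad(i\ne0).$$

When it is a price-taker, they are

$$p^F(y)=c(Y),\qquad p^i(y)=m^i(y)\quad(i\ne F).$$

**Definition 1** *A feasible flow $x$ is an equilibrium with market power if*

$$\int_0^T\sum_{a\in\mathcal L}m_a^i(x_a(t))\,(z_a(t)-x^i_a(t))\,dt\ge0\qquad\forall i\in\mathcal I,\ \forall z\in K^i.\tag{1}$$

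*A feasible flow $y$ is a price-taking equilibrium if it satisfies the same inequalities with $p$ in place of $m$.*

By convexity, (1) says that each group user minimizes its own cost. For individual users it is the variational form of Wardrop's principle; see [14]. The cost of the firm is

$$J(x)=\int_0^T\sum_{a\in\mathcal L}x_a^F(t)\,c_a(X_a(t))\,dt.$$

**Definition 2** *The price of market power $\rho(\mathcal C,N)$ is the least $\rho$ such that $J(x)\le\rho J(y)$ for every instance, every equilibrium with market power $x$ and every price-taking equilibrium $y$. It is $+\infty$ if there is no such number.*

A *commodity* is an origin-destination pair with a demand, owned by one user. An instance is *plain* if demands are constant, there are no capacities, and each commodity may use every path between its terminals. In a plain instance, equilibrium means that each commodity uses only paths of least perceived cost for its owner. We then omit time.

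## 3 The single-link formulation

For $c\in\mathcal C$ and $x,y\in\mathbb R_+^{\mathcal I}$, we write $u=x^F$ and $v=y^F$, and set

$$A=m^F(x)(v-u),\qquad B=c(Y)(u-v),$$

$$R_i=(m^i(x)-m^i(y))(x^i-y^i),\qquad i=0,\dots,N.$$

We first show that inequalities on the sums of these quantities suffice to build a network.

**Lemma 1** *Suppose that finitely many triples $(c_j,x_j,y_j)$ satisfy, with sums taken over $j$,*

$$\sum\big(uc(X)-\rho vc(Y)\big)>0,\quad \sum A>0,\quad\sum B>0,\quad\sum R_i<0\ \ (0\le i\le N).$$

*Then some plain instance has equilibria of the two kinds with $J(x)>\rho J(y)$.*

*Proof.* By continuity we may assume that all entries of $x_j,y_j$ are multiples of $1/n$ for some integer $n$. Choose an integer $M$ such that all entries are at most $M/n$.

We begin with prescribed paths, regarded as sets of links. For each $j$ take links $(j,h)$, $h\in\mathbb Z_M$, with cost $c_j$. For each $h$, give user $i$ a commodity of demand $1/n$ with two paths. The *new* path contains $(j,h+1),\dots,(j,h+nx_j^i)$ for every $j$. The *old* path is defined in the same way from $y_j^i$. If all commodities take their new paths, link $(j,h)$ carries $x_j$. If all take their old paths, it carries $y_j$.

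The inequalities $\sum A>0$ and $\sum B>0$ say that the firm prefers its new paths at $x$ and its old paths at $y$. For $i\ne F$, consider the perceived cost of a new path minus that of the old path. Its value at $x$ minus its value at $y$ is $n\sum R_i<0$. After adding a suitable nonnegative constant to one of the two paths, this difference is nonpositive at $x$ and nonnegative at $y$. Thus $x$ and $y$ are equilibria, and $J(x)>\rho J(y)$.

We now remove the restriction on paths. Let $H$ be the bipartite multigraph on commodities and links, with one edge for each occurrence of a link in a path. It has finite covers of arbitrarily large girth. Indeed, take the vertex set $V(H)\times\mathbb Z_2^{E(H)}$, and let the lifts of an edge $e$ change coordinate $e$. A cycle in this cover projects to a non-backtracking closed walk using each edge an even number of times. The girth therefore at least doubles, and we may iterate.

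Such a cover defines an instance with copies of the links and commodities. Link flows and perceived path costs are unchanged, and both costs of the firm are multiplied by the number of sheets.

Represent each link by an arc with its own end nodes, and give each commodity its own origin and destination. Join the links of each prescribed path by new connector arcs with equal constant costs, summing to $\varepsilon$ along the path. Add the constant chosen earlier, if any, to the first connector.

Any other path between the terminals of a commodity must switch between prescribed paths at one or more links. These links are distinct. Together with the intervening commodities they form a non-backtracking closed walk in the cover. The path therefore contains at least half as many links as the girth. Each connector has a cost bounded below independently of the cover, so for large girth the path costs more than the perceived cost of any prescribed path. Hence $x$ and $y$ are equilibria of the plain instance. For small $\varepsilon$ we still have $J(x)>\rho J(y)$. $\square$

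**Theorem 1** *Under a) and b), $\rho(\mathcal C,N)$ is the least $\rho$ for which there exist $\theta,\mu,\lambda_0,\lambda\ge0$ such that*

$$uc(X)+\theta A+\mu B-\lambda_0R_0-\lambda\sum_{i=1}^NR_i\le\rho\,vc(Y)\tag{2}$$

*for all $c\in\mathcal C$ and $x,y\in\mathbb R_+^{\mathcal I}$. It is infinite if no such $\rho$ exists. Its value is unchanged if only plain instances are allowed.*

*Proof.* Let $x,y$ be equilibria of the two kinds. Test the inequalities for $x$ with $y^i$, and those for $y$ with $x^i$. After summation over links and integration in time, $A$ and $B$ are nonnegative and each $R_i$ is nonpositive. Thus (2) implies $J(x)\le\rho J(y)$.

Conversely, suppose that $J(x)\le\rho J(y)$ in all plain instances. By b), the finite sums of vectors

$$\big(uc(X)-\rho vc(Y),\,A,\,B,\,-R_0,\dots,-R_N\big)$$

form a convex cone. By Lemma 1 it does not meet the open positive orthant. Hence there is a nonzero vector $(\sigma,\theta,\mu,\lambda_0,\dots,\lambda_N)\ge0$ whose scalar product with every element of the cone is nonpositive.

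To prove $\sigma>0$, it suffices to find an element of the cone whose coordinates after the first are all positive. Choose $c\in\mathcal C$ and $f>0$ with $c'(f)>0$. Here and below, unspecified flows are zero. Add the following two triples:

- cost $c$, with $v=f$ and $u=x^0=f/2$;
- a constant cost strictly between $c(f)$ and $c(f)+fc'(f)/2$, with $u=f/2$.

Their sum has $A>0$, $B>0$ and all $R_i=0$. The triple with cost $c$, $u=f$ and $y^0=\dots=y^N=\eta$ has all $R_i<0$ for small $\eta>0$, because $c(f)>c(0)$. Adding a small multiple of it gives the required element.

We may therefore take $\sigma=1$. Averaging over permutations of the rivals makes $\lambda_1,\dots,\lambda_N$ equal and yields (2). $\square$

**Remark 1** *When $\mu=0$, the first part of the proof does not use the behavior of the firm at $y$. All polynomial upper bounds below have $\mu=0$. They therefore hold whenever $y^F$ is feasible and the other users are in equilibrium against it. In particular, they bound the cost of a Nash player relative to its cost as a Stackelberg leader, and the loss of any set of users from merging.*

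Inequality (2) is linear in $c$. For $\mathcal P_d$ it suffices to check $c(f)=f^k$ for $0\le k\le d$, and both sides are then homogeneous in $(x,y)$. If $\mu=0$ and $1\le\theta\le\rho$, the case $k=0$ is immediate.

## 4 Sharp bounds for low degrees

**Theorem 2** *For every $N\ge0$,*

$$\rho(\mathcal P_1,N)=\frac54,\qquad\rho(\mathcal P_2,N)=\frac32.$$

*Moreover, $\rho(\mathcal P_3,0)=7/4$ and $2.009\le\rho(\mathcal P_4,0)\le2.01$.*

*Proof.* The lower bounds are proved in Section 7. For the upper bounds take $\theta=1$, $\mu=0$ and $\lambda_0=\lambda$, where $\lambda=(d+3)/2$ for $d\le3$ and $\lambda=3.3$ for $d=4$. Let $c(f)=f^k$ with $1\le k\le d$, and put $\Delta=X-Y$. Inequality (2) becomes

$$vc(X)+uc'(X)(v-u)-\lambda\big[(c(X)-c(Y))(\Delta-u+v)+S\big]\le\rho vc(Y),\tag{3}$$

where

$$S=\sum_{i=1}^NS_i,\qquad S_i=(x^ic'(X)-y^ic'(Y))(x^i-y^i).$$

If $N=0$ or $k=1$, then $S\ge0$ and we replace it by zero. If $k=2$ and $X,Y>0$, completing the square in either variable gives

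$$-S_i\le\frac{(y^i)^2\Delta^2}{2X},\qquad -S_i\le\frac{(x^i)^2\Delta^2}{2Y}.$$

Use the first bound when $X\ge Y$ and the geometric mean of the two when $X<Y$. In both cases $-S_i\le y^i\Delta^2/2$. This also holds if $XY=0$, since then $S_i\ge0$. Thus, for $k=2$ and $N\ge1$, we replace $S$ by its lower bound $-(Y-v)\Delta^2/2$.

For fixed $u,X,Y$, the resulting inequality is affine in $v\in[0,Y]$. We consider the two endpoints.

*Case 1: $v=0$.* The claim is immediate if $\Delta\le0$, so let $\Delta>0$. The slope $s=(c(X)-c(Y))/\Delta$ is at most $c'(X)$. If $S$ was replaced by zero, the left-hand side is at most

$$-s\,(u^2-\lambda u\Delta+\lambda\Delta^2),$$

which is nonpositive because $\lambda\le4$. In the remaining case $k=d=2$ and $s=X+Y\ge2Y$. The left-hand side is then at most $-s(u^2-\lambda u\Delta+\frac34\lambda\Delta^2)$, which is nonpositive because $\lambda\le3$.

*Case 2: $v=Y>0$.* By homogeneity let $Y=1$. We must bound

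$$\Phi(X,u)=X^k+kX^{k-1}u(1-u)-\lambda(X^k-1)(X-u).$$

This function is concave in $u$. Its derivative at $u=0$ is $kX^{k-1}+\lambda(X^k-1)$, which increases with $X$ and vanishes at some $X_0\in[1/2,1)$.

For $X\le X_0$ we have

$$\Phi(X,u)\le\chi_k(X):=\lambda X+X^k(1-\lambda X)\le\max\{1,\chi_d(X)\}.$$

Since $X^{-d}\chi_d'(X)$ is decreasing, $\chi_d$ has a single positive critical point, where it attains its maximum. These maxima are below the claimed bounds:

| $d$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| critical point | 0.75 | 0.7258… | 0.7252… | 0.7386… |
| maximum | 1.125 | 1.385… | 1.727… | 2.0096… |

For $X\ge X_0$, maximizing over all real $u$ gives $\Phi(X,u)\le\psi(X)$, where

$$\psi(X)=-\frac\lambda2+\Big(\lambda-\frac{\lambda^2}{2k}\Big)X+\frac k4X^{k-1}+\Big(1+\frac\lambda2\Big)X^k-\Big(\lambda-\frac{\lambda^2}{4k}\Big)X^{k+1}+\frac{\lambda^2}{4k}X^{1-k}.$$

We have $\psi(X_0)=\chi_k(X_0)$ and

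$$\psi(1)=1+\frac k4,\qquad\psi'(1)=\frac{k(k+3-2\lambda)}4,$$

$$\psi''(1)=k\Big[\frac{(k-1)(k+2)}4-\frac{\lambda(k+3-\lambda)}2\Big]<0.$$

The function $X^{1-k}\psi''(X)$ is nonincreasing. Hence there is $X_1\in[X_0,1)$ such that $\psi$ is convex on $[X_0,X_1]$ and concave on $[X_1,\infty)$. It remains to bound $\psi$ on the second interval.

If $k\le3$, then $\psi'(1)\le0$. Since $X_1\ge1/2$, the tangent at $1$ gives

$$\psi(X)\le1+\frac k4+\frac{k(2\lambda-k-3)}8.$$

For $d\le3$ this equals $1+k/4+k(d-k)/8\le1+d/4$. For $d=4$ it is at most $1.975$.

If $k=4$, substitution gives $\psi(1.04)<2.0095$, $0<\psi'(1.04)<0.041$ and $\psi'(1.05)<0$. By concavity the maximum is attained in $[1.04,1.05]$ and is less than $2.01$. $\square$

## 5 A growth result

The lower bounds of this section and the next use *tree instances*. They have *main links* with strictly increasing costs and pairwise distinct end nodes. Each commodity has its own origin and destination, joined by connectors of constant cost to one or two main links. A commodity joined to only one main link is *captive*. The other commodities are required to form the edges of a tree whose vertices are the main links. Every available path contains exactly one main link, and these instances are plain.

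**Lemma 2** *A tree instance has at most one equilibrium of each kind.*

*Proof.* Consider two equilibria of the same kind. Let $U$ be the set of main links whose total flow is larger in the second, and suppose $U\ne\emptyset$. Some user $i$ then has more flow on $U$ in the second equilibrium. Let $V$ be the set of main links whose perceived cost for $i$ is larger in the second.

If $i$ is a price-taker, then $V=U$. Otherwise, since $c$ is strictly increasing and $c'$ is nondecreasing, the flow of $i$ decreases on each link of $U\setminus V$ and increases on each link of $V\setminus U$. In either case the total flow of $i$ on $V$ increases.

Some commodity of $i$ therefore moves flow from a link $b\notin V$ to a link $a\in V$. The path through $b$ was a cheapest one in the first equilibrium, so it is strictly cheaper than the path through $a$ in the second. This is a contradiction.

By symmetry the total flows agree. They determine the split of every commodity, as one sees by removing the leaves of the tree in turn. $\square$

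**Lemma 3** *Let $\Lambda=9\sqrt3/2$. For integers $k\ge1$ and $0\le\eta\le u\le1$,*

$$\Lambda\,(1-(1-\eta)^k)(u-\eta)\le u+ku^2.$$

*Proof.* For $k=1$ the left-hand side is at most $\Lambda u^2/4\le2u^2\le u+u^2$.

For $k=2$ and $u>0$, write $\eta=\tau u$. We need

$$\tau(1-\tau)\,\frac{u(2-\tau u)}{1+2u}\le\frac1\Lambda.$$

Replacing $\tau$ by $\min\{\tau,1-\tau\}$ does not decrease the left-hand side. For $\tau\le1/2$ it is nondecreasing in $u\in[0,1]$. At $u=1$ it equals $\tau(1-\tau)(2-\tau)/3\le2/(9\sqrt3)$.

For $k\ge3$, put $q=1-(1-\eta)^k$, $\xi=ku$ and $a=k\eta$. Since $\Lambda<7.8$, it suffices to prove

$$\xi^2-(7.8q-1)\xi+7.8qa\ge0.$$

This is clear if $q\le1/7.8$. Otherwise, by the discriminant, it suffices that

$$a\ge1.95q-\frac12+\frac1{31.2q}.\tag{4}$$

Now

$$a=k(1-(1-q)^{1/k})\ge3(1-(1-q)^{1/3})\ge\max\{q,\ 1.95q-0.4\},$$

where the last bound uses $1.95s^3-3s+1.45\ge0$ for $s\ge0$. On $[1/7.8,\,1/3]$ the right-hand side of (4) is at most $q$, by convexity and a check of the endpoints. For $q\ge1/3$ it is at most $1.95q-0.4$. $\square$

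**Theorem 3** *Let $d\ge32$ and $\gamma=\sqrt{d/(18\sqrt3)}$. Then*

$$\tfrac12\gamma^d\le\rho(\mathcal P_d,0)\le d^2(\gamma+4)^d.$$

*The lower bound holds already for plain instances with unique equilibria. In particular, $\rho(\mathcal P_d,0)$ is finite for every degree.*

*Proof.* For the upper bound take $\theta=d+1$, $\mu=0$ and $\lambda_0=\Lambda d$. Let $c(f)=f^k$ with $1\le k\le d$, and let $E$ be the left-hand side of (2). As before, it suffices to consider $v=0$ and $v=Y=1$.

If $v=0$, then

$$E\le-d\,\big[uX^k+ku^2X^{k-1}+\Lambda(X^k-Y^k)(X-Y-u)\big].$$

All terms in the bracket are nonnegative unless $0<X-Y<u$. In that case we scale to $X=1$ and apply Lemma 3 with $\eta=1-Y$. Thus $E\le0$.

If $v=Y=1$, then

$$E=uX^k+\theta(X^k+kuX^{k-1})(1-u)-\lambda_0(X^k-1)(X-u).$$

Note that $\theta\le\lambda_0$ and $\theta d/4+2\lambda_0\le d^2$. For $X\le1$ we get $E\le\theta+\theta d/4+\lambda_0\le d^2$. For $X\ge1$ and $u\le1$, the inequality $(X^k-1)(X-1)\ge X^k(X-2)$ gives

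$$E\le X^k\Big[\frac{\theta d}{4X}-\lambda_0(X-3)\Big].\tag{5}$$

The bracket is at most $d^2$. It is nonpositive for $X\ge\gamma+4$, since then $X(X-3)\ge\gamma^2+1\ge(d+1)/(4\Lambda)$. Hence $E\le d^2(\gamma+4)^d$.

For $1\le u\le X$, drop the nonpositive term $\theta kuX^{k-1}(1-u)$. What remains is affine in $u$. It satisfies (5) at $u=1$, and at $u=X$ it equals $X^k(d+1-dX)\le1$. This proves the upper bound.

For the lower bound, note that $\gamma>1$ and set

$$s_j=\big(\sqrt3(2\gamma-1)\big)^{-j},\qquad\alpha_j=\Big(\frac d{9\gamma}\Big)^j,\qquad\beta_j=\frac{d\gamma^{d-1}}6\,\alpha_j.$$

We build a tree instance with main links $P_0,Q_0,\dots,P_n,Q_n$ as follows.

- For $j\ge1$, link $P_j$ has cost $\alpha_j(f/(2s_j))^d$ and carries a captive flow $s_j$ of the firm.
- Link $P_0$ has cost $(\beta_0/3)(f/(M+1))^d$ and carries a captive flow $M$ of the firm. We choose $M$ so that $(d+1)(M/(M+1))^d\ge9$.
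- Link $Q_j$ has cost $\beta_j(f/s_j)^2$ for $j<n$, and $Q_n$ has cost $\beta_n(1+f/s_n)$.
- For $0\le j\le n$, the firm has a commodity of demand $s_j$ with old link $P_j$ and new link $Q_j$.
- For $0\le j<n$, the individual users have a commodity of demand $s_j/\sqrt3=(2\gamma-1)s_{j+1}$ with old link $Q_j$ and new link $P_{j+1}$. Its connector to $P_{j+1}$ costs $\beta_j/3$.

All other connectors are free. Let $y$ use all the old links and $x$ all the new ones.

At $y$, link $P_j$ costs at most $\beta_j/3$. Link $Q_j$ costs $\beta_j/3$ for $j<n$, and $Q_n$ costs $\beta_n$. Thus $y$ is a price-taking equilibrium.

At $x$, the firm perceives the cost $3\beta_j$ on $Q_j$. It perceives $\alpha_j\gamma^d+3\beta_j$ on $P_j$ for $j\ge1$, and at least $3\beta_0$ on $P_0$. The individual users are indifferent, because $\alpha_{j+1}\gamma^d+\beta_j/3=\beta_j$. Thus $x$ is an equilibrium with market power. Both equilibria are unique by Lemma 2.

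Finally,

$$J(y)=\frac{(M+1)\beta_0}3+2\sum_{j=1}^n\alpha_js_j,\qquad J(x)\ge\gamma^d\sum_{j=1}^n\alpha_js_j.$$

Since $\alpha_js_j=(2\gamma/(2\gamma-1))^j$, the sum diverges as $n\to\infty$. This gives the lower bound. $\square$

## 6 A finiteness result

Let $d_N$ be given by the following table.

| $N$ | 1 | 2 | 3 | 4, 5 | $\ge6$ |
|---|---|---|---|---|---|
| $d_N$ | 10 | 6 | 5 | 4 | 3 |

**Theorem 4** *Let $N,d\ge1$ be integers. Then $\rho(\mathcal P_d,N)$ is finite if and only if $d\le d_N$. If $d>d_N$, the ratio $J(x)/J(y)$ is unbounded already on plain instances with unique equilibria.*

*Proof of finiteness.* For $c(f)=f^k$ with $1\le k\le d$, and for $\ell\ge1$, put

$$W=\ell R_0+\sum_{i=1}^NR_i.$$

We first choose $\ell$ so that $W\ge0$ whenever $u=v=0$. This means that the map $(\ell m^0,m^1,\dots,m^N)$ is monotone in the absence of the firm.

For a direction $(\delta_0,\dots,\delta_N)$ with sum $\Delta$, the quadratic form of its Jacobian, divided by $c'(X)$, is

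$$\ell\Delta\delta_0+\sum_{i=1}^N\delta_i(\delta_i+b_i\Delta),\qquad b_i=1+(k-1)\frac{x^i}X.$$

Substitute $\delta_0=\Delta-\sum_{i\ge1}\delta_i$ and complete the squares. The form is at least $\Delta^2\big(\ell-\frac14\sum_i(b_i-\ell)^2\big)$. The vector $b$ lies in the simplex with vertices $(1,\dots,1)$ and the permutations of $(d,1,\dots,1)$. It therefore suffices that

$$4\ell\ge\max\big\{N(\ell-1)^2,\ (d-\ell)^2+(N-1)(\ell-1)^2\big\}.$$

This holds for $(N,d,\ell)=(1,10,\frac{11}2)$, $(2,6,\frac72)$, $(3,5,3)$ and $(5,4,2)$, and for $(N,3,1)$ with any $N$. These cases suffice, because $\rho(\mathcal P_d,N)$ is nondecreasing in $d$ and $N$.

By homogeneity assume $\max\{X,Y\}=1$. Let $C\ge1$ be a Lipschitz constant of the polynomial $W$ on $\{X,Y\le1\}$ for the $\ell^1$ norm, valid for all $k\le d$. Comparing with the points where $u=v=0$, where $y=0$, and where $x=0$, we obtain respectively

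$$W\ge-C(u+v),\qquad W\ge1-u-CY\ \text{ if }X=1,\qquad W\ge1-v-CX\ \text{ if }Y=1.$$

Put $\eta=1/(2C)$ and $\varepsilon=\eta^d/C$. Take $\theta=2$, $\mu=0$, $\lambda_0=\varepsilon\ell$ and $\lambda=\varepsilon$. The left-hand side $E$ of (2) satisfies

$$E\le-uX^k+2(d+1)v-\varepsilon W.$$

If $X,Y\ge\eta$, or if $X<\eta$ and $Y=1$, then $E\le(2d+3)v$. If $Y<\eta$ and $X=1$, then $E\le2(d+1)v-\varepsilon/2$.

In all cases $E\le(2d+3)v$, and $E>0$ implies $Y\ge\varepsilon/(4d+4)$. Hence (2) holds with $\rho=(2d+3)((4d+4)/\varepsilon)^d$.

*Proof of unboundedness.* It suffices to treat

$$(N,d)=(1,11),\ (2,7),\ (3,6),\ (4,5),\ (6,4).$$

We construct a tree instance in which the other users amplify a very cheap move of the firm.

A *cell* is a triple $(c,x,y)$ describing one main link. The *shift* of user $i$ is $|x^i-y^i|$, its *rise* is $m^i(x)-p^i(y)$, and its *work* is their product. The user is an *entrant* if $x^i>y^i$ and a *leaver* if $x^i<y^i$. In all cells below, entrants and leavers have positive rises. A *relay for $i$* is a cell whose only leaver is $i$.

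Replacing a cell by $(\alpha c(\cdot/\beta),\beta x,\beta y)$ multiplies its shifts by $\beta$ and its rises by $\alpha$. We *feed* an entrant $i$ of a link $a$ in three steps:

1. Add a link $a'$ carrying a relay for $i$, rescaled so that $i$ has the same shift and rise on $a'$ as on $a$.
2. Give $i$ a commodity whose demand is this shift, with old link $a'$ and new link $a$.
3. Put a constant cost on one connector so that the commodity is indifferent at $y$. Since the rises agree, it is also indifferent at $x$.

On every link, give each user the captive flow $\min\{x^i,y^i\}$. Suppose we start from a cell without leavers and finish, after finitely many steps, with every entrant fed once. We then have a tree instance in which the old links produce $y$ and the new links produce $x$. These are equilibria, and they are unique by Lemma 2.

We next choose relays in which the leaver's work exceeds the entrants' total work, when the work of user $0$ is given a weight $\omega$.

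For a rival $j$, take $c(f)=f^d$, $y^j=1$ and $x^j=1-\varepsilon b$. Let $x^0=\varepsilon e$, and let $x^i=\varepsilon a$ for each other rival. Put $\Delta=(N-1)a+e-b$. After division by $d\varepsilon^2$, the leaver's work and the entrants' weighted work tend, as $\varepsilon\to0$, to

$$b(d\Delta-b)\qquad\text{and}\qquad(N-1)a(a+\Delta)+\omega e\Delta.$$

We use the following parameters and fix a sufficiently small $\varepsilon$.

| $(N,d)$ | $a$ | $e$ | $b$ | $\omega$ | leaver | entrants |
|---|---|---|---|---|---|---|
| (1, 11) | 0 | 7 | 5 | 6 | 85 | 84 |
| (2, 7) | 3 | 2 | 3 | 4 | 33 | 31 |
| (3, 6) | 1 | 0 | 1 | 1 | 5 | 4 |
| (4, 5) | 2 | 0 | 3 | 1 | 36 | 30 |
| (6, 4) | 2 | 0 | 5 | 1 | 75 | 70 |

A relay for user $0$ is needed only in the first two rows. It has $c(f)=f$. For $N=1$ take $y^0=3$ and $x^1=5$; the weighted works of leaver and entrant are $36$ and $35$. For $N=2$ take $y^0=4$ and $x^1=x^2=3$; they are $32$ and $30$. Thus there is $\kappa<1$ such that, in every relay chosen, the entrants' weighted work is at most $\kappa$ times the leaver's.

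Fix $r>0$ and start from the root cell with $c(f)=f$, $x^F=y^F=r$ and $x^1=1$. Feed all entrants with the above relays for $n$ generations. The firm has no flow on these relays, and the entrants not yet fed have total work $O(\kappa^n)$.

Feed each remaining entrant $i$ with the relay $c(f)=f$, $y^i=1$, $x^F=3$. Its only entrant is the firm. Feed the firm with the relay $c(f)=f$, $y^F=3$, $x^F=2$. In this last relay the firm's perceived cost rises from $3$ to $4$, because it begins to use its market power. There are no entrants, so the construction ends.

By scaling, the cost of the firm on each final pair of links and their connectors is at most a fixed multiple of the work being fed. Therefore

$$J(y)=r^2+O(\kappa^n),\qquad J(x)\ge r(1+r).$$

Letting first $n\to\infty$ and then $r\to0$ completes the proof. $\square$

## 7 Numerical examples

**Example 1.** On the time interval $[0,1]$, consider a shared link with cost $f^d$. The firm has demand $1$ and a private alternative of constant cost $1+d/2$. The individual users have demand $1+t$ and a private alternative of constant cost $1$.

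In either kind of equilibrium the shared link carries total flow $1$. A smaller flow would attract all individual users, and a larger flow would drive all of them away.

As a price-taker, the firm sends everything on the shared link and pays $1$. As a Nash player, it sends the amount $u$ determined by $1+du=1+d/2$, namely $u=1/2$. Individual users take the space it leaves, and

$$J(x)=\frac12+\frac12\Big(1+\frac d2\Big)=1+\frac d4.$$

This proves the lower bounds of Theorem 2 for $d\le3$.

**Example 2.** The value $1+d/4$ is exceeded for $d=4$. Let $N=0$ and consider three triples, all with $y^0=0$.

| $c(f)$ | $v$ | $u$ | $x^0$ |
|---|---|---|---|
| $6.35f^4$ | 1 | 0.56 | 0.48 |
| $f^4$ | 1 | 0 | 0.74 |
| $b$ | 0 | 1 | 0 |

Choose the constant $b=10.6084\ldots$ so that $\sum A=0$. Then

$$\sum B=b-3.794>0,\qquad\sum R_0=0.51772\ldots-0.51809\ldots<0.$$

Summing (2) over the three triples gives $14.768\le7.35\,\rho$. By Theorem 1, $\rho(\mathcal P_4,0)>2.009$.

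## 8 Conclusions

We have characterized the worst loss that a firm can suffer from its own market power, for fixed demands and common convex link costs. With affine or quadratic costs the loss is at most $25\%$ or $50\%$, whatever the number of rivals. With quartic costs and price-taking competitors, the firm's cost can slightly more than double. Six rival Nash players suffice to remove every bound in the quartic case, even when both equilibria are unique.

Two questions remain. First, Theorem 1 characterizes the other finite values, such as $\rho(\mathcal P_3,N)$ for $N\ge1$, but we have not evaluated them. Second, our lower bounds give different users different origin-destination pairs. The exact price of market power when all users share a single pair is not determined here.
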